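# Square-Root Smoothing: Horizon-Free Closed-Loop Certificates for Stochastic Predictors with Tractable Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-modal stochastic predictors are often deployed as controllers, and safety is then a property of the whole trajectory. Clustered randomized smoothing preserves their modes but certifies one step at a time. Policy smoothing with noise level $\sigma$ certifies $T$ steps, but only for per-step perturbations of order $\sigma/\sqrt T$. We introduce *square-root smoothing*, which averages square roots of predictive densities. It makes at most three queries per step to any predictor whose likelihood can be evaluated. Against adaptive attacks bounded at each step, in any environment and over any horizon, it certifies a radius of order $\sigma/\sqrt{1+D}$. Here $D\le T$ bounds the total disagreement between noisy copies of the predictor along unattacked trajectories. This rate is worst-case optimal among smoothers that follow confident predictions.

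We then show that certification can be asymptotically lossless. Consider a Hellinger-Lipschitz policy under attacks of size $O(T^{-1/2})$, and assume a differentiability condition and a convergent average Fisher information. For a suitable noise level, the smoothed and original closed loops become indistinguishable as $T\to\infty$. At the same time, our black-box certificate converges to the exact worst case of the *original* policy over events of the given nominal probability.

## 1 Introduction

Stochastic predictors can represent several valid behaviors at once, such as passing an obstacle on either side. Like other neural models, they can be sensitive to small input perturbations. *Randomized smoothing* [2, 3, 4] certifies a model without inspecting it, by aggregating its predictions on noisy inputs. Figueiredo et al. [1] observed that averaging these predictions merges distinct behaviors, and proposed averaging within clusters.

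Two problems identified in [1] limit the use of such certificates in control. First, the guarantee concerns a single action, whereas the controller runs in a feedback loop. Second, it concerns the smoothed predictor, which may behave differently from the original. Existing trajectory-level certificates trade one problem for the other. Policy smoothing [5] tolerates a perturbation $r$ at each of $T$ steps only if the noise is of order $r\sqrt T$, and that much noise generally changes the closed loop. The predictor's own randomness, which can make it robust, does not enlarge the certified radius.

We address both problems by changing what is averaged. We average the square roots of the predictive densities at noisy inputs, square the result, and assign the missing mass to the ordinary noisy predictor. The missing mass measures how much two noisy copies disagree. Our key estimate is that it also bounds the effect of every nearby perturbation in $\chi^2$ divergence, *linearly and with no additive error*. Such bounds compose over arbitrarily many steps.

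Our contributions are (i) a partition-free smoother with an exact three-query sampler, (ii) a closed-loop certificate that depends on the horizon only through the total disagreement, with a matching worst-case lower bound, and (iii) a refined certificate that holds for every predictor with a tractable likelihood and, under the assumptions of Theorem 3.5, asymptotically loses neither fidelity nor radius.

## 2 Preliminaries on randomized smoothing

**Notation.** Outputs lie in a Borel set $\mathcal Y\subseteq\mathbb R^q$ with a $\sigma$-finite measure $\nu$. Integrals are with respect to $\nu$, and $\|\cdot\|$ is the Euclidean, $L^2(\nu)$ or operator norm. We write $\mathrm{TV}$ for total variation distance, $G$ for a standard normal variable and $\Phi$ for its distribution function. Throughout, $\varepsilon\sim\mathcal N(0,\sigma^2I_d)$.

**Definition 1 (Predictor with tractable likelihood).** A predictor is a jointly measurable family of densities $\pi_w(y\mid x)$, $x\in\mathbb R^d$, with a random parameter $\mathbf w$ independent of the input. A *query* at $x$ draws a fresh $\mathbf w$ and allows us to sample from and evaluate $\pi_{\mathbf w}(\cdot\mid x)$.

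Softmax policies, Gaussian mixtures and normalizing flows are examples. No regularity in $x$ is assumed.

**Definition 2 (Closed loop).** Let $T\in\mathbb N\cup\{\infty\}$, and let the seed $\zeta$ contain the randomness of the environment and the attacker. At step $t$, the observation $x_t$ and the perturbation $\delta_t\in\Delta$ are arbitrary measurable functions of $(\zeta,y_1,\dots,y_{t-1})$. The controller receives $x_t+\delta_t$ and draws $y_t$ with fresh randomness. We assume
$$0\in\Delta\subseteq\{\delta:\|\delta\|\le r\},\qquad r>0,$$
and put $\rho=r/\sigma$. An *event* is a measurable set of trajectories $(\zeta,y_1,y_2,\dots)$. Their law is $\mathbb P$ without attack and $\mathbb Q$ under attack.

The definition covers attackers who also see past smoothing noise. Indeed, drawing $\delta_t$ from its conditional law given $(\zeta,\delta_{<t},y_{<t})$, with extra randomness appended to $\zeta$, reproduces the same trajectory law.

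**Randomized smoothing.** The *noisy predictor* samples from $\pi_{\mathbf w}(\cdot\mid x+\varepsilon)$. For this controller, Kumar, Levine and Feizi [5] prove a bound for a total $\ell_2$ budget. In our setting it reads
$$\mathbb Q(S)\ge\Phi\big(\Phi^{-1}(\mathbb P(S))-\rho\sqrt T\big).\tag{1}$$
Related certificates treat expected and risk-sensitive rewards [7, 8] or search over trajectories [6]; see [9] for a survey. With access to the network, one can instead bound the change in the action distribution directly [10].

The closest idea to ours is the target-charging technique of Cohen and Lyu [11], which charges a private algorithm only for uncertain answers. Their additive privacy errors accumulate over all calls, so the horizon remains when the noise is Gaussian. Their notion of uncertainty also includes the algorithm's intrinsic randomness, which ours does not charge.

We use the variance and gradient bounds for mean smoothing of Zhang and Frank [12], applied to square-root densities, and a stopping argument familiar from privacy filters [14]. Geometric means of generative models, and rejection sampling to combine models, appear in work on copyright protection [13].

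## 3 Square-Root Smoothing

**Definition 3 (Square-root smoothing).** For the random density $\boldsymbol\pi=\pi_{\mathbf w}(\cdot\mid x+\varepsilon)$, let
$$\bar\pi_x=\mathbb E\boldsymbol\pi,\qquad g_x=\mathbb E\sqrt{\boldsymbol\pi},\qquad \eta_x=1-\|g_x\|^2.$$
The smoothed predictor has density
$$\tilde\pi_x=g_x^2+\eta_x\,\bar\pi_x.\tag{2}$$

We call $\eta_x\in[0,1]$ the *disagreement*, since $\eta_x=\frac12\mathbb E\|\sqrt{\boldsymbol\pi_1}-\sqrt{\boldsymbol\pi_2}\|^2$ for independent copies. It is small whenever the noise barely changes the predictive distribution, however many modes that distribution has. The next result shows that no spurious modes are created and that mode weights move by at most $\eta_x$.

**Proposition 3.1 (Fidelity).** For every predictor and every $x$,
$$\tilde\pi_x\le(1+\eta_x)\bar\pi_x,\qquad \mathrm{TV}(\tilde\pi_x,\bar\pi_x)\le\eta_x(1-\eta_x),\qquad\|\sqrt{\tilde\pi_x}-g_x\|\le\sqrt2\,\eta_x.$$

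**Remark 1 (Relation with clustered $\alpha$-smoothing).** For a sample-only predictor with a fixed output partition, let $\boldsymbol\pi$ be the point mass at the index of the sampled cell. Then $\bar\pi_x$ is the law of the cluster selected in [1], and (2) is the three-sample majority rule of [15]. Our guarantees apply in this case when the environment depends only on the selected cell.

**Robustness Guarantees.** Define
$$a_k=\big(\mathbb E|e^{\rho G-\rho^2/2}-1|^k\big)^{1/k},\qquad c(\rho)=(3a_2+5a_4^2)^2.$$

**Theorem 3.2 (Horizon-free certificate).** Run square-root smoothing with any predictor, environment and horizon $T\le\infty$. For an event $S$ and $D\ge0$, let
$$p=\mathbb P\Big(S\cap\Big\{\sum_t\eta_{x_t}\le D\Big\}\Big).$$
Then every attack satisfies
$$\mathbb Q(S)\ \ge\ p-\sqrt{p(1-p)\big(e^{c(\rho)D}-1\big)}\ \ge\ 1-\sqrt{(1-p)\,e^{c(\rho)D}}.\tag{3}$$
Moreover, $c(\rho)\le16\rho^2$ for $\rho\le1/10$.

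All proofs are in Appendix A. The probability $p$ refers only to the unattacked system. If $p\ge1-\beta$ with $\beta\le1/8$, then $\mathbb Q(S)\ge1/2$ whenever
$$r\le\sigma\min\Big\{\frac1{10},\ \frac14\sqrt{\frac{\log(1/(4\beta))}{D}}\Big\}.\tag{4}$$
The next proposition shows that a new smoother was needed, and that (4) has the best possible worst-case order when $D$ is large compared with $\log(1/\beta)$.

**Proposition 3.3 (Limits).** Let the base predictor be $\operatorname{sign}(x)$ on $\mathbb R$.

(a) Use the noisy predictor, or clustered $\alpha$-smoothing with cells $\{-1\},\{1\}$ and any parameters. For every $\rho>0$ there is a sequence of closed loops, attacks and events with $\sum_t\eta_{x_t}\to0$, $\mathbb P(S)\to1$ and $\mathbb Q(S)\to0$.

(b) Let $\beta\in(0,1)$ and $r=400\sigma\sqrt{\log(8/\beta)/n}\le2\sigma$. Consider any randomized controller, possibly with memory, that maps inputs $u_1,\dots,u_n$ to signs $y_1,\dots,y_n$. Suppose that, for every input sequence, $\Pr(y_t\ne\operatorname{sign}u_t)\le1/32$ whenever $|u_t|\ge2\sigma$. Then some closed loop with $\sum_t\eta_{x_t}\le n$, some attack of radius $r$ and some event satisfy $\mathbb P(S)\ge1-\beta$ and $\mathbb Q(S)<1/2$.

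**Removing the remaining slack.** Theorem 3.2 treats all directions alike and loses constant factors. To refine it, define the derivative $\nabla g_x$ and a symmetric matrix $J_x$ by
$$\nabla g_x\,\delta=\sigma^{-2}\,\mathbb E\big[\langle\delta,\varepsilon\rangle\sqrt{\boldsymbol\pi}\big],\qquad\delta^\top J_x\delta=4\|\nabla g_x\,\delta\|^2.$$
The *sensitivity* at $x$ is
$$s_x=\sup_{\delta\in\Delta}\sqrt{\delta^\top J_x\delta}+11\rho^2\eta_x^{1/2}+4\rho\,\eta_x^{3/4}.$$

**Theorem 3.4 (Neyman–Pearson form).** There is a universal constant $C_0$ such that the following holds for square-root smoothing with any predictor, environment and finite horizon. Let $\rho\le1/10$ and $D,\mu>0$, and put
$$p=\mathbb P\Big(S\cap\Big\{\sum_t\eta_{x_t}\le D,\ \sum_ts_{x_t}^2\le\mu^2\Big\}\Big).$$
If $p>C_0\rho D^{1/3}$, then every attack satisfies
$$\mathbb Q(S)\ge\Phi\big(\Phi^{-1}(p-C_0\rho D^{1/3})-\mu\big).\tag{5}$$

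At the scale $\rho\asymp D^{-1/2}$ of (4), the correction is $O(D^{-1/6})$. For Lipschitz policies, we now show that nothing else is lost.

Take a predictor without a random parameter, and let $\psi(x)=\sqrt{\pi(\cdot\mid x)}\in L^2(\nu)$. Let $A_x$ be the Fréchet derivative of $\psi$ where it exists, and zero elsewhere. The Fisher information is $F_x=4A_x^*A_x$. We write $\mathbb P^\circ,\mathbb Q^\circ$ for the trajectory laws of the original policy, and $\mathbb P,\mathbb Q$ for those of the smoothed policy.

**Theorem 3.5 (Lossless certification).** Fix a policy with Lipschitz $\psi$ and a compact set $\Delta_0\ni0$. For each $T\in\mathbb N$, consider an environment of horizon $T$ with attack set $\Delta=\Delta_0/\sqrt T$. Assume:

1. Either $\psi$ has a uniformly continuous derivative, or the time-averaged law of $x_t$ under $\mathbb P^\circ$ converges in total variation to a law with a Lebesgue density.
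2. In $\mathbb P^\circ$-probability, $\frac1T\sum_t\max_{\delta\in\Delta_0}\delta^\top F_{x_t}\delta\to\mu^2$ for a constant $\mu>0$.

Then there are noise levels $\sigma_T\to0$ such that, for every $p\in(0,1)$, the following hold as $T\to\infty$.

(i) *Parity.* $\mathrm{TV}(\mathbb P,\mathbb P^\circ)\to0$, and $\mathrm{TV}(\mathbb Q,\mathbb Q^\circ)\to0$ uniformly over attacks.

(ii) *Certificate.* If $\mathbb P^\circ(S_T)\to p$, then the bound (5), with suitable budgets, converges to $\Phi(\Phi^{-1}(p)-\mu)$.

(iii) *Exactness.* There are events and attacks with $\mathbb P^\circ(S_T)\to p$ and $\mathbb Q^\circ(S_T)\to\Phi(\Phi^{-1}(p)-\mu)$.

The Lipschitz condition holds for a softmax head, or a Gaussian-mixture head with softmax weights and fixed nonsingular covariances, on any Lipschitz network. This includes ReLU networks. The assumptions determine how good the certificate is, but its validity does not depend on them. In particular, no Lipschitz constant has to be computed.

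**Remark 2 (Other norms).** The set $\Delta_0$ may be an $\ell_\infty$ ball. Its Euclidean radius enters only terms that vanish, so in fixed dimension the limit involves no loss from converting between norms.

## 4 Algorithm

The density (2) can be sampled exactly without estimating any expectation.

> **Algorithm 1: Prediction at $x$.**
> 1. Draw independent $\varepsilon_1,\varepsilon_2$. Query at $x+\varepsilon_1$ and $x+\varepsilon_2$ to obtain $\boldsymbol\pi_1,\boldsymbol\pi_2$.
> 2. Draw $y\sim\boldsymbol\pi_1$. With probability $\dfrac{2\sqrt{\boldsymbol\pi_1(y)\boldsymbol\pi_2(y)}}{\boldsymbol\pi_1(y)+\boldsymbol\pi_2(y)}$, return $y$ and the flag $B=0$.
> 3. Otherwise, return a fresh sample of the noisy predictor and the flag $B=1$.

The flag has mean $\eta_x$, so certification reduces to counting flags.

> **Algorithm 2: Certification of $S$ for finite $T$.**
> *Require:* $\rho$ with $c(\rho)<1$, integers $K\ge0$ and $\bar N\ge1$, and $\beta\in(0,1)$.
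> 1. Simulate $\bar N$ independent unattacked trajectories. At each step, run Algorithm 1 twice independently. Take the action from the first run and the flag $B_t$ from the second.
> 2. Count the trajectories that lie in $S$ and have $\sum_tB_t\le K$. Let $\check p$ be the Clopper–Pearson lower bound [20] for this count at confidence $1-\beta$.
> 3. With $\Gamma=(1-c(\rho))^{-K-1}-1$, return $\check p-\sqrt{\Gamma\check p(1-\check p)}$.

**Proposition 4.1.** Algorithm 1 samples from $\tilde\pi_x$, and
$$\eta_x=\mathbb EB,\qquad J_x=-2\sigma^{-4}\,\mathbb E\big[(\varepsilon_1\varepsilon_2^\top+\varepsilon_2\varepsilon_1^\top)B\big].\tag{6}$$
With confidence $1-\beta$, the output of Algorithm 2 is a lower bound on $\mathbb Q(S)$ for all attacks simultaneously.

Theorem 3.4 can also be evaluated from queries. The estimators in (6) for $\eta_x$ and for the entries of $\sigma^2J_x/4$ have variance at most one. By Chebyshev's inequality, $\lceil(d^2+1)T^3/\beta'\rceil$ runs per step make all errors along a trajectory at most $1/T$, except with probability $\beta'$. One tests the budgets using the resulting upper bounds and subtracts $\beta'$ from $\check p$.

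## 5 Examples

We give two analytical examples.

**A long mission with few decisions.** A controller chooses between two maneuvers for $T=10^6$ steps. Suppose that, with probability $0.999$, the mission succeeds and the noisy predictor's leading maneuver has probability at least $1-10^{-6}$ at all but $25$ steps. Since $\eta_x\le1/2$ for two maneuvers, we may take $D=14.5$. Theorem 3.2 then certifies success probability $0.9$ at $r=0.1\sigma$. From the same nominal probability, (1) certifies $0.9$ only up to $r\approx0.0018\sigma$.

**A Gaussian policy.** Let $\pi(\cdot\mid x)=\mathcal N(x,1)$. Then
$$\eta_x=1-(1+\sigma^2/2)^{-1/2}\le\sigma^2/4.$$
With $\sigma=10r$, the exponent in (3) is at most $4r^2T$. For the original policy under the attack $\delta_t=r$, the likelihood ratio has second moment exactly $e^{r^2T}$. At every horizon, (3) is therefore within a factor two in radius of the corresponding white-box bound.

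The noisy predictor is $\mathcal N(x,1+\sigma^2)$. With constant observations, its trajectory law approaches the original one only if $\sigma=o(T^{-1/4})$. At a fixed nominal probability, (1) is then informative only for $r=o(T^{-3/4})$. Theorem 3.5 gives parity at the true scale $r\asymp T^{-1/2}$, with the exact constant.

## 6 Limitations

The method needs likelihoods or finitely many actions, so it does not cover deterministic continuous controllers. The attack must be bounded at each step, whereas [5] lets it concentrate a total budget. The disagreement may grow linearly in $T$, and when it is of order one at most steps there is no gain over (1). We have not computed $C_0$, so numerical certificates should use Algorithm 2. Theorem 3.5 is asymptotic for a fixed policy and dimension, and its noise schedule depends on the policy and the environments. Its exactness is over all events of a given nominal probability, and a particular event may be more robust. We report no experiments.

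## 7 Conclusion

Averaging square roots of densities turns a measurable quantity, the disagreement between noisy copies, into a closed-loop certificate with no other dependence on the horizon. Under the assumptions of Theorem 3.5, it certifies the robustness that a stochastic policy already has while asymptotically preserving its trajectory law. Extending this to predictors with implicit likelihoods remains open.

## A Technical Proofs

Constants $C$ may change between lines. They are universal except in Section A.5.

### A.1 Proof of Proposition 3.1

Drop the subscript $x$. Let $\kappa=\bar\pi-g^2$, the pointwise variance of $\sqrt{\boldsymbol\pi}$. Then $0\le\kappa\le\bar\pi$ and $\int\kappa=\eta$. The first claim follows from $g^2\le\bar\pi$, and the second from
$$\tilde\pi-\bar\pi=\eta g^2-(1-\eta)\kappa.$$

For the third, assume $\eta>0$. Under $\bar\pi$, the variable $z=\kappa/\bar\pi\in[0,1]$ has mean $\eta$, and $\tilde\pi/\bar\pi=1+\eta-z$. Bounding a convex function of $z$ by its chord gives, for $j=1,2$,
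$$\int\frac{\bar\pi^{j+1}}{\tilde\pi^j}\le\frac{1-\eta}{(1+\eta)^j}+\eta^{1-j}\le2\eta^{1-j}.\tag{7}$$
Hence $\|\sqrt{\tilde\pi}-g\|^2\le\eta^2\int\bar\pi^2/\tilde\pi\le2\eta^2$. ∎

### A.2 Proof of Theorem 3.2

We begin with the one-step estimate on which all the certificates rest.

**Lemma A.1.** For $\delta\in\Delta$, the law $\tilde\pi_{x+\delta}$ is absolutely continuous with respect to $\tilde\pi_x$. Let $\ell$ be the density ratio and $\chi^2=\int(\ell-1)^2\tilde\pi_x$. Then
$$\chi^2\le c(\rho)\,\eta_x.$$
If $\rho\le1/10$, then also $c(\rho)\le16\rho^2$, $\chi\le s_x$, and $\int|\ell-1|^3\tilde\pi_x\le C\rho^3\eta_x$.

*Proof.* Unprimed quantities refer to $x$ and primed ones to $x+\delta$. Put
$$\phi=\sqrt{\boldsymbol\pi},\qquad X=\exp\Big(\frac{\langle\delta,\varepsilon\rangle}{\sigma^2}-\frac{\|\delta\|^2}{2\sigma^2}\Big).$$
Then $\mathbb EX=1$, $g'=\mathbb E[X\phi]$ and $\bar\pi'=\mathbb E[X\phi^2]$. Since geometric Brownian motion is a martingale, $a_k$ increases with $\rho$, and so $\mathbb E|X-1|^k\le a_k^k$.

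Where $g=0$, all these densities vanish. This proves absolute continuity, and we work on $\{g>0\}$. If $\eta=0$, then $\phi=g$ almost surely and $\ell=1$. Assume $\eta>0$. The variable $Z=\|\phi-g\|^2$ lies in $[0,2]$ and has mean $\eta$.

*Step 1: the square-root average.* Let $\tau=g'/g-1$. For $k\ge2$, Hölder's inequality gives, pointwise,
$$|g'-g|=|\mathbb E[(X-1)(\phi-g)]|\le a_k\,\kappa^{1/k}\,(\mathbb E|\phi-g|)^{1-2/k}.$$
As $\phi\ge0$, we have $\mathbb E|\phi-g|\le2g$. Therefore
$$\int g^2|\tau|^k\le2^{k-2}a_k^k\,\eta.\tag{8}$$

*Step 2: the noisy predictor.* Let $u=\bar\pi'/\bar\pi-1$ and $\chi_0^2=\int\bar\pi u^2$. Jensen's inequality gives $\bar\pi|u|^k\le\mathbb E[|X-1|^k\phi^2]$. Also,
$$\bar\pi'-\bar\pi=\mathbb E[(X-1)(\phi-g)(\phi+g)],\qquad\mathbb E(\phi+g)^2\le4\bar\pi.$$
Integrating the first bound, and applying Cauchy–Schwarz twice to the second expression, yields
$$\int\bar\pi|u|^k\le a_k^k,\qquad\chi_0^2\le4\,\mathbb E[(X-1)^2Z]\le4a_4^2\sqrt{2\eta}.\tag{9}$$

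*Step 3: the disagreement.* The bias–variance identity and Hölder's inequality give
$$\eta'-\eta=\mathbb E[(X-1)Z]-\|g'-g\|^2,\qquad|\mathbb E[(X-1)Z]|\le2^{1/k}a_k\,\eta^{1-1/k}.\tag{10}$$

*Step 4: the second moment.* Let $f$ be bounded with $\int f\bar\pi=0$, and let $V$ be its variance under $\tilde\pi$. Since $\tilde\pi\ge\eta\bar\pi$, we have $V\ge\eta\int f^2\bar\pi$. Moreover, $(\int fg^2)^2=(\int f\kappa)^2\le\eta\int f^2\bar\pi$, so
$$V=\int f^2g^2+\eta\int f^2\bar\pi-\Big(\int fg^2\Big)^2\ge\int f^2g^2.$$
These two lower bounds on $V$ and (8) with $k=4$ imply
$$\int f(\tilde\pi'-\tilde\pi)=\int fg^2(2\tau+\tau^2)+\eta'\int f\bar\pi u\le M\sqrt V,$$
where
$$M=2\|g'-g\|+2a_4^2\sqrt\eta+\eta'\chi_0/\sqrt\eta.$$
The outer inequality is unchanged by adding a constant to $f$, so it holds for all bounded $f$. For $f=\min(\ell-1,n)$, its left side is at least $\int f^2\tilde\pi$, which is at least $V$. Thus $\int f^2\tilde\pi\le M^2$, and letting $n\to\infty$ gives $\chi\le M$.

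By (9) and (10) with $k=4$, we have $\eta'\chi_0/\sqrt\eta\le\sqrt\eta\,(\chi_0+2^{3/2}a_4^2)$. Hence
$$\chi\le2\|g'-g\|+\sqrt\eta\,(\chi_0+5a_4^2).\tag{11}$$
Now $\|g'-g\|\le a_2\sqrt\eta$ by (8), and $\chi_0\le a_2$ by (9). This proves $\chi^2\le c(\rho)\eta$.

*Step 5: small $\rho$.* With $z=e^{\rho^2}$,
$$a_2^2=z-1,\qquad a_4^4=(z-1)^2(z^4+2z^3+3z^2-3).$$
For $\rho\le1/10$, this gives $a_2\le1.003\rho$ and $a_4^2\le1.8\rho^2$, so $c(\rho)\le16\rho^2$. The variable $X-1-\langle\delta,\varepsilon\rangle/\sigma^2$ has mean zero and variance at most $z-1-\rho^2\le\rho^4$. Hence
$$\|g'-g-\nabla g\,\delta\|\le\rho^2\sqrt\eta.$$
By (9), $\chi_0\le4\rho\eta^{1/4}$. Substituting both bounds in (11) gives $\chi\le s_x$.

*Step 6: the third moment.* Write
$$\tilde\pi'-\tilde\pi=g^2(2\tau+\tau^2)+(\eta'-\eta)\bar\pi+\eta'\bar\pi u.$$
We bound $\int|\cdot|^3/\tilde\pi^2$ for each term, using $a_k\le C\rho$ for $k\le12$.

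- The first term contributes at most $C\rho^3\eta$, by $\tilde\pi\ge g^2$ and (8) with $k=3,6$.
- For the second, (8) and (10) give $|\eta'-\eta|\le C\rho\eta^{3/4}$. By (7), it contributes at most $C\rho^3\eta^{5/4}$.
- For the third, (10) with $k=12$ gives $\eta'\le C\eta^{11/12}$, and (9) gives $\int\bar\pi|u|^3\le\chi_0a_4^2\le C\rho^3\eta^{1/4}$. Since $\tilde\pi\ge\eta\bar\pi$, it contributes at most $C\rho^3\eta^{11/4-2+1/4}=C\rho^3\eta$. ∎

*Proof of Theorem 3.2.* Let $E$ be the event defining $p$. Switch the attack off from the first step $t$ at which $\sum_{i\le t}\eta_{x_i}>D$. The original and modified loops can be coupled to agree until then, so $\mathbb Q(E)$ is unchanged. We work with the modified attack.

Let $\mathcal F_t$ be generated by $(\zeta,y_{\le t})$, and put
$$\ell_t=\frac{\tilde\pi_{x_t+\delta_t}(y_t)}{\tilde\pi_{x_t}(y_t)},\qquad L_t=\prod_{i\le t}\ell_i.$$
Let $H_t\le D$ be the sum of $\eta_{x_i}$ over the steps $i\le t$ before the switch. It is $\mathcal F_{t-1}$-measurable. By Lemma A.1, $L_t^2e^{-c(\rho)H_t}$ is a $\mathbb P$-supermartingale, so $\mathbb EL_t^2\le e^{c(\rho)D}$.

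The martingale $L_t$ therefore converges in $L^2$ to $L=d\mathbb Q/d\mathbb P$. Since
$$\mathbb Q(E)-p=\mathbb E[(L-1)(\mathbf 1_E-p)],$$
Cauchy–Schwarz gives the first inequality in (3). The second follows from $\sqrt{1-p}+\sqrt{p(z-1)}\le\sqrt z$ for $z\ge1$. ∎

### A.3 Proof of Proposition 3.3

(a) Take $x_t=a\sigma$, $\delta_t=-r$, and let $S$ be the event that all actions equal $1$. Both controllers output $-1$ independently at each step, with probability $q=\Phi(-a)$ without attack and $q'=\Phi(\rho-a)$ under attack. As $a\to\infty$, $q'/q\to\infty$. With $T=\lceil(qq')^{-1/2}\rceil$, we obtain $Tq\to0$ and $Tq'\to\infty$. Since $\eta_{x_t}\le2q$, the claim follows.

(b) We use a correlation argument of the kind in [16]. Draw independent uniform signs $\xi_t$ and independent centered Laplace variables $x_t$ of scale $64\sigma$. The attack is $\delta_t=r\xi_t$. Set
$$b=\tanh\frac r{64\sigma}\ge\frac r{65\sigma},\qquad S=\Big\{\sum_t\xi_ty_t\le\frac{bn}4\Big\}.$$
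Note that $e^{-b^2n/32}\le\beta/8$. Without attack, $y$ is independent of $\xi$. Hoeffding's inequality bounds the average of $\mathbb P(S^c)$ over $(x,\xi)$ by $\beta/8$.

Under attack, put $u_t=x_t+r\xi_t$. Given $(u,y)$, the signs $\xi_t$ are independent. Their means have absolute value at most $b$, and equal $b\operatorname{sign}u_t$ when $|u_t|\ge r$.

Call a step bad if $|u_t|<2\sigma$ or $y_t\ne\operatorname{sign}u_t$. Each step is bad with probability at most $1/32+1/32$. By Markov's inequality, with probability at least $3/4$ there are at most $n/4$ bad steps. In that case the conditional mean of $\sum_t\xi_ty_t$ is at least $bn/2$. Hoeffding's inequality then bounds the average of $\mathbb Q(S)$ by $1/4+\beta/8$.

Thus $\mathbb P(S^c)/\beta+2\mathbb Q(S)$ has average less than one, and some fixed $(x,\xi)$ has the required properties. Finally, $\sum_t\eta_{x_t}\le n$ because $\eta\le1$. ∎

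### A.4 Proof of Theorem 3.4

We use Lindeberg's replacement method to obtain an adaptive, quantitative form of the Gaussian limit for likelihood ratios (compare [17, 18]). For $K>0$, let
$$U(z,v)=\mathbb E\min\{K,\ ze^{\sqrt vG-v/2}\}.$$
The function $s\mapsto\min(K,e^s)$ is $K$-Lipschitz. This fact and Jensen's inequality give
$$|U(z,v+v')-U(z,v)|\le K(\sqrt{v'}+v'/2),\qquad U(z,v)\le\min(K,z).\tag{12}$$

**Lemma A.2.** Let $\ell_1,\dots,\ell_T\ge0$ be adapted, with conditional means one and conditional variances $v_t\le1$. Put $L=\prod_t\ell_t$, $V=\sum_tv_t$ and $\gamma=\sum_t\mathbb E|\ell_t-1|^3$. If $V\le\mu^2$ almost surely, then
$$|\mathbb EU(L,\mu^2-V)-U(1,\mu^2)|\le CK\gamma^{1/3}.$$

*Proof.* We may assume $0<\gamma<1$. Let $h=\gamma^{1/3}$, $L_t=\prod_{i\le t}\ell_i$ and $R_t=\mu^2+h^2-\sum_{i\le t}v_i$. Condition on the past of step $t$, and put $\varphi(z)=U(L_{t-1}z,R_t)$.

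The map $s\mapsto\varphi(e^s)$ is a Gaussian convolution, at scale at least $h$, of a $K$-Lipschitz function. Hence $|z^j\varphi^{(j)}(z)|\le CKh^{1-j}$ for $j=1,2,3$. The second-order Taylor remainder of $\varphi$ at $1$ is therefore at most $CKh^{-2}|z-1|^3$ in absolute value, for all $z\ge0$. For $z\ge1/2$ this is Taylor's theorem. For $z<1/2$, both $\varphi$ and its Taylor polynomial are bounded by $CK/h$.

Let $\lambda=e^{\sqrt{v_t}G-v_t/2}$, so that $\mathbb E\varphi(\lambda)=U(L_{t-1},R_{t-1})$. The variables $\lambda$ and $\ell_t$ have equal means, and their variances differ by at most $v_t^2$. Also, $\mathbb E|\lambda-1|^3\le Cv_t^{3/2}$ and $v_t^{3/2}\le\mathbb E|\ell_t-1|^3$. Removing the conditioning, we obtain
$$|\mathbb EU(L_t,R_t)-\mathbb EU(L_{t-1},R_{t-1})|\le CKh^{-2}\,\mathbb E|\ell_t-1|^3.$$
Summing gives an error of $CKh$. By (12), removing the extra variance $h^2$ at both ends costs another $CKh$. ∎

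*Proof of Theorem 3.4.* Let $E$ be the event defining $p$. Switch the attack off as soon as either budget would be exceeded, which leaves $\mathbb Q(E)$ unchanged. Lemma A.1 gives $v_t\le1$, $V\le\mu^2$ and $\gamma\le C\rho^3D$. By (12) and Lemma A.2,
$$\mathbb Q(E)+K(1-p)\ge\mathbb E\min(K,L)\ge U(1,\mu^2)-C_0K\rho D^{1/3}.$$
Choose $q=p-C_0\rho D^{1/3}$ and $K=e^{\mu\Phi^{-1}(q)-\mu^2/2}$. Then
$$U(1,\mu^2)=\Phi(\Phi^{-1}(q)-\mu)+K(1-q),\tag{13}$$
and (5) follows. ∎

### A.5 Proof of Theorem 3.5

**Lemma A.3.** Let $P,Q$ be finite-horizon trajectory laws with the same seed law and conditional action densities $p_t,q_t$. Put $k_t=\|\sqrt{p_t}-\sqrt{q_t}\|^2$. For $0<h\le1$,
$$\mathrm{TV}(P,Q)\le2\sqrt h+P\Big(\sum_tk_t>h\Big).$$

*Proof.* Let $Q'$ use $q_t$ while $\sum_{i\le t}k_i\le h$, and $p_t$ afterwards. We have $\int\sqrt{p_tq_t}=1-k_t/2$. Backward induction on the unused budget shows that the Hellinger affinity of $P$ and $Q'$ is at least $1-h/2$. Hence $\mathrm{TV}(P,Q')\le\sqrt h$. Coupling $Q'$ and $Q$ until the switch gives
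$$\mathrm{TV}(Q',Q)\le Q'\Big(\sum_tk_t>h\Big)\le P\Big(\sum_tk_t>h\Big)+\sqrt h.\qquad∎$$

*Proof of Theorem 3.5.* Constants may now depend on $d$, the Lipschitz constant $\Lambda$ of $\psi$, and $r_0=\max_{\delta\in\Delta_0}\|\delta\|$. We take $r=r_0/\sqrt T$.

*Choice of noise.* Let $b=T^{-1/6}$ and
$$R_x(u)=\psi(x+u)-\psi(x)-A_xu,\qquad\theta(x)=b+\sup_{0<\|u\|\le b}\frac{\|R_x(u)\|}{\|u\|}.$$
Then $\theta\le1+2\Lambda$. We claim that
$$\bar\theta:=\frac1T\sum_t\mathbb E_{\mathbb P^\circ}\theta(x_t)\to0.$$
This is immediate for a uniformly continuous derivative. In the other case of Assumption 1, it follows from dominated convergence and Rademacher's theorem: a Lipschitz map from $\mathbb R^d$ to a Hilbert space is Fréchet differentiable almost everywhere [19, Ch. 6].

Choose $\sigma=\bar\theta^{-1/4}T^{-1/2}$. Since $\bar\theta\ge b$, we have $\sigma\le b^2$. Also $\rho=r_0\bar\theta^{1/4}\to0$, so we may assume $\rho\le1/10$. The variable
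$$W=\sigma^2\sum_t\theta(x_t)^2$$
satisfies $\mathbb E_{\mathbb P^\circ}W\le C\bar\theta^{1/2}\to0$. For every $x$,
$$\eta_x\le\mathbb E\|\psi(x+\varepsilon)-\psi(x)\|^2\le\Lambda^2d\sigma^2.$$
Thus the budget $D=\Lambda^2d\sigma^2T$ is never exceeded, and $\rho^2D$ is constant.

*Local estimates.* For all $u$, we have $\|R_x(u)\|\le\theta(x)\|u\|+2\Lambda\|u\|^2/b$. For $\|\delta\|\le\sigma$, both $\|R_x(\delta)\|$ and $(\mathbb E\|R_x(\delta+\varepsilon)\|^2)^{1/2}$ are therefore at most $C\sigma\theta(x)$. Moreover,
$$g_{x+\delta}=\psi(x)+A_x\delta+\mathbb ER_x(\delta+\varepsilon),\qquad(\nabla g_x-A_x)v=\sigma^{-2}\mathbb E[\langle v,\varepsilon\rangle R_x(\varepsilon)].$$
Together with Proposition 3.1 and $\sigma\le\theta$, these give
$$\|\sqrt{\tilde\pi_{x+\delta}}-\psi(x)-A_x\delta\|+\|\sqrt{\tilde\pi_{x+\delta}}-\psi(x+\delta)\|\le C\sigma\theta(x),\tag{14}$$
$$\|\nabla g_x-A_x\|\le C\theta(x).\tag{15}$$

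*Part (i).* Lemma A.3 and (14) give $\mathrm{TV}(\mathbb P^\circ,\mathbb P)\to0$. Hence $W\to0$ in $\mathbb P$-probability. Since $c(\rho)D$ is bounded, Theorem 3.2 shows that $W\to0$ in $\mathbb Q$-probability, uniformly over attacks. Applying Lemma A.3 and (14) to $(\mathbb Q,\mathbb Q^\circ)$ proves the second claim.

*Part (ii).* Let $m(x)=\max_{\delta\in\Delta_0}\delta^\top F_x\delta$. By (15) and $\rho\sigma=r_0/\sqrt T$,
$$\big|s_x-\sqrt{m(x)/T}\big|\le CT^{-1/2}\big(\theta(x)+\rho+\sqrt\sigma\big).$$
Minkowski's inequality, Assumption 2 and part (i) imply $\sum_ts_{x_t}^2\to\mu^2$ in $\mathbb P$-probability. Choose $\mu_T\to\mu$ with $\mathbb P(\sum_ts_{x_t}^2\le\mu_T^2)\to1$. Since $\rho^3D\to0$, the bound (5) with budgets $D$ and $\mu_T$ has the stated limit.

*Part (iii).* Let $\delta_t$ be a measurable maximizer of $\delta^\top F_{x_t}\delta$ over $\Delta$. Switch the attack off once $\sum_{i\le t}s_{x_i}^2>\mu_T^2$, which happens with $\mathbb P$-probability tending to zero. In the notation of Lemma A.2, $V\le\mu_T^2$ and $\gamma\le C\rho^3D\to0$.

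For $z\ge0$ we have $4(\sqrt z-1)^2\le(z-1)^2+3|z-1|^3$. Before the switch, Lemma A.1 and (14) therefore give
$$\big(v_t+C\rho^3\eta_{x_t}\big)^{1/2}\ge2\big\|\sqrt{\tilde\pi_{x_t+\delta_t}}-\sqrt{\tilde\pi_{x_t}}\big\|\ge\sqrt{m(x_t)/T}-C\sigma\theta(x_t).$$
By Minkowski's inequality and $W\to0$, we obtain $V\to\mu^2$ in probability. Lemma A.2 and (12) then yield
$$\mathbb E\min(K,L)\to\mathbb E\min(K,e^{\mu G-\mu^2/2})\quad\text{for every }K>0.$$
These functions of $K$ are concave and their limit is differentiable. Their right derivatives $\mathbb P(L>K)$ therefore converge to the derivative of the limit.

Take $K=e^{\mu\Phi^{-1}(p)-\mu^2/2}$ and $S_T=\{L\le K\}$. Then $\mathbb P(S_T)\to p$, and by (13),
$$\mathbb Q(S_T)=\mathbb E\min(K,L)-K\,\mathbb P(L>K)\to\Phi(\Phi^{-1}(p)-\mu).$$
Part (i) transfers both limits to the original policy. ∎

### A.6 Proof of Proposition 4.1

Exchanging the two queries shows that the accepted samples have sub-probability density
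$$\mathbb E\Big[\boldsymbol\pi_1\frac{2\sqrt{\boldsymbol\pi_1\boldsymbol\pi_2}}{\boldsymbol\pi_1+\boldsymbol\pi_2}\Big]=\mathbb E\sqrt{\boldsymbol\pi_1\boldsymbol\pi_2}=g_x^2.$$
Hence $\mathbb EB=\eta_x$, and the output has density (2). The same symmetrization gives
$$\mathbb E[\langle\delta,\varepsilon_1\rangle\langle\delta,\varepsilon_2\rangle(1-B)]=\sigma^4\|\nabla g_x\,\delta\|^2.$$
This proves (6), since $\mathbb E[\varepsilon_1\varepsilon_2^\top]=0$.

For the certificate, adjoin to both loops flags $B_t$ of conditional mean $\eta_{x_t}$, conditionally independent of the current action. Switch the attack off after the $(K+1)$-th nonzero flag. This does not change the probability of $E=S\cap\{\sum_tB_t\le K\}$. Before the switch, Lemma A.1 gives, with $c=c(\rho)$,
$$\mathbb E[\ell_t^2(1-c)^{B_t}\mid\text{past}]\le(1+c\eta_{x_t})(1-c\eta_{x_t})\le1.$$
Thus $\mathbb EL^2\le1+\Gamma$. As in Section A.2, it follows that $\mathbb Q(S)\ge p-\sqrt{\Gamma p(1-p)}$ with $p=\mathbb P(E)$.

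This function of $p$ is convex and vanishes at zero, so its positive part is nondecreasing. The Clopper–Pearson bound satisfies $\check p\le p$ with probability at least $1-\beta$, and this event does not depend on the attack. ∎
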